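# The Exact Return Gap of Cosine Clustering: Sharp Rates for Discrete Communication in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with a small message alphabet can choose what to send by clustering their action-value vectors in cosine distance. Chen, Lan and Joe-Wong introduced this rule in RGMComm and bounded its return gap by the square root of the average cosine distance $\epsilon$. This paper determines how much return is lost when $\epsilon$ is actually minimized. For $n$ agents, $M$ message labels and action-value vectors of rank $d+1$, the normalized worst-case gap is

$$\Theta_d\big(\min\{1,\;nM^{-\frac{d+2}{d(d+1)}}\}\big).$$

The exponent lies strictly between the $1/d$ of the square-root bound and the $2/d$ of the best messages. RGMComm's Tanh and Softmax activations cannot improve it. For $d\ge3$, no increasing function of the cosine distance reaches the optimal exponent. We then give an activation that does: add the greedy action to the vector before clustering. The gap becomes linear in the resulting average cosine distance, and every constant-factor clustering has the optimal rate.

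## 1 Introduction

Cooperative agents with partial observations often exchange only a few bits per step. RGMComm (Chen, Lan and Joe-Wong 2024) represents each local observation by a vector of joint action-values, clusters these vectors, and transmits the cluster label. Its return gap to a fully observing team is $O(\sqrt\epsilon\,nQ_{\max})$, where $\epsilon$ is the average cosine distance to the cluster centers. The algorithm therefore aims to minimize $\epsilon$. Its authors also report that applying Tanh before clustering improves returns.

However, the minimizer of an upper bound may do much better than the bound, and still much worse than the best solution. In this paper we ask: **what is the return gap of optimal cosine clustering, and can an activation function improve its rate?**

Suppose each agent's vectors span at most $d+1$ dimensions. The worst-case gap decays as $M^{-\alpha}$, with the following exponents.

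| | $\alpha$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Guarantee from the $\sqrt\epsilon$ bound | $1/d$ | $1$ | $1/2$ | $1/3$ |
| **Optimal cosine clustering** | $\frac{d+2}{d(d+1)}$ | $3/2$ | $2/3$ | $5/12$ |
| **With greedy activation** (best possible) | $2/d$ | $2$ | $1$ | $2/3$ |

The exponent comes from the *marginal* value of a label. One more label lowers the optimal $\epsilon$ by at most about $\lambda=M^{-1-2/d}$. A region of size $t$ can therefore hold mass only about $\lambda/t^2$ at distance $t$ from its centers. Merging observations costs return only near ties between actions, and by convexity the ties effectively occupy $t^{1-d}$ such regions. Errors of size $t$ thus cost about $\min\{t,\lambda t^{-d}\}$, which peaks at $\lambda^{1/(d+1)}$.

Our contributions are:

- We find the exact worst-case order of the return gap of cosine clustering, jointly in $n$ and $M$. The upper bound allows correlated observations and needs no density or action-gap assumption.
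- We extend the result to powers of the cosine distance. For $d\ge2$, the supremum of the exponents over all continuous, strictly increasing losses is exactly $1/(d-1)$.
- We show that Tanh and Softmax cannot improve the exponent, and design an activation that removes the square root from the bound.

## 2 Related Work

The closest work is RGMComm, whose action-value vectors and agent-by-agent replacement argument we use. RAVEN (Sun et al. 2026) clusters receiver-conditioned value profiles. Its Proposition 3.2 also bounds the decision loss by the square root of a distortion. ABSA (Mostaani et al. 2024) groups observations by their optimal actions, and our activation combines that idea with cosine clustering. Chauhan and Bera (2026) show that optimal messages depend on the receiver's advantage. To our knowledge, none of these works determines the rate attained by a clustering objective.

In quantization theory, the return gap corresponds to the weak error for a convex Lipschitz function. The general bound for optimal quantizers is $M^{-1/d}$. Lemaire, Montes and Pagès (2020) obtain $M^{-2}$ in one dimension for positive, locally Lipschitz densities. We treat the spherical problem in every dimension without density assumptions, where the second-order rate fails. The exchange argument in Lemma 2 and Theorem 4 adapts the increment bounds and micro–macro inequalities of Graf, Luschgy and Pagès (2012).

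The benchmark exponent $2/d$ is classical in polytope approximation (Dudley 1974; Bronshtein and Ivanov 1975) and channel degrading (Kartowsky and Tal 2019). Adding a subgradient to a point is the device of Minty (1962), and it also underlies those polytope constructions. We use it to obtain a linear return bound for arbitrary cosine clusterings.

## 3 Preliminaries and Problem Formulation

**Dec-POMDP:** There are $n\ge2$ agents, with finite joint observation space $\Omega=\prod_j\Omega_j$ and finite joint action space $A$. The joint observation is a Markov state. We assume that the average-reward optimality equation has a solution:

$$J^*+Q^*(o,a)=R(o,a)+\sum_{o'}P(o'|o,a)V^*(o'),\qquad V^*(o)=\max_aQ^*(o,a).$$

Let $\nu^\pi$ be the long-run observation frequency of a stationary policy $\pi$, and $J(\pi)$ its average return. Averaging the equation along a trajectory gives

$$J^*-J(\pi)=\mathbb E_{o\sim\nu^\pi,\,a\sim\pi}\,[V^*(o)-Q^*(o,a)].\tag{1}$$

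RGMComm weights observations by the visitation distribution of the policy being constructed. To have a fixed clustering problem, we use a full-support distribution $\rho$ with $\nu^\pi\le\kappa\rho$ for all $\pi$. In a repeated matrix game, observations are drawn independently from $\rho$ at each step. There $\kappa=1$, and we take $Q^*=R$.

**Action-value vectors:** Write $|\cdot|$ for the Euclidean norm, and let

$$\bar Q(o_j)=\big[Q^*(o,a)\,\rho(o_{-j}|o_j)\big]_{o_{-j},\,a},\qquad u(o_j)=\bar Q(o_j)/|\bar Q(o_j)|.$$

We assume these vectors are nonzero and that their span $E_j$ has dimension at most $d+1$, with $d\ge1$. We regard $E_j$ as a subspace of $\mathbb R^{d+1}$, so $u$ lies on the sphere $S^d$.

Let $\Gamma_j$ be the least constant with $\sum_{o_{-j}}\max_a|v(o_{-j},a)|\le\Gamma_j|v|$ for all $v\in E_j$. Set

$$B=\max_j\max_{o_j}\Gamma_j|\bar Q(o_j)|.$$

This is RGMComm's $Q_{\max}$ with its norm-comparison constant made explicit.

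**Clustering loss:** For a message function $g:\Omega_j\to\{1,\dots,M\}$ and $p>0$, define

$$\ell_p(g)=\min_{H_1,\dots,H_M}\mathbb E_\rho|u-H_g|^p,$$

where the centers $H_m$ are unit vectors of $E_j$. The average cosine distance is $\epsilon(g)=\ell_2(g)/2$. Thus vectors are normalized before centers are formed. When their lengths are equal, as in all our lower bounds, this is the $\epsilon$ of RGMComm's analysis with weights $\rho$.

Let $\ell_p^*(M)=\min_g\ell_p(g)$. The optimization error of $g$ is $\xi(g)=\ell_p(g)-\ell_p^*(M)$.

**Return gap:** Agent $j$ broadcasts $m_j=g_j(o_j)$, and each agent acts on its own observation and the messages. The greedy policy $\pi_g$ plays a joint action maximizing $\mathbb E_\rho[Q^*(o,a)\mid m_1,\dots,m_n]$, with a common tie-breaking rule. Our upper bounds concern $\pi_g$. Our lower bounds hold for every policy that uses the given messages.

Constants $c,C>0$ depend only on $d$ and $p$ unless stated otherwise. Throughout,

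$$\alpha=\frac{d+p}{d(d+p-1)}.$$

## 4 Upper-Bounding the Return Gap

The main text gives statements and proof sketches. **Complete proofs are in Appendix A.**

For a finite subset $K$ of the unit ball, let $f(x)=\max_{s\in K}\langle s,x\rangle$. Call $s$ *optimal at* $x$ if it attains this maximum. The regret of a message function is

$$G_K(g)=\min_{s_1,\dots,s_M\in K}\mathbb E\,[f(u)-\langle s_g,u\rangle].$$

A *rule for agent $j$* is a map $\tau:\Omega_{-j}\to A$ that depends on each $o_i$ with $i<j$ only through $m_i$. Let $\mathbf 1_\tau(o_{-j},a)=\mathbf 1\{a=\tau(o_{-j})\}$, and let $\Pi_j$ be the orthogonal projection onto $E_j$.

**Lemma 1** (Reduction to One Sender). *The set $K_j=\{\Pi_j\mathbf 1_\tau/\Gamma_j:\tau\text{ a rule for agent }j\}$ lies in the unit ball, and*

$$J^*-J(\pi_g)\le\kappa B\min\Big\{2,\ \sum_jG_{K_j}(g_j)\Big\}.$$

Choosing $s_m$ optimal at $H_m$ gives $G_K(g)\le2\mathbb E|u-H_g|\le2\sqrt{2\epsilon(g)}$, which recovers the RGMComm bound. The next two lemmas improve on this step.

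**Lemma 2** (Price of a Label). *For all $N\ge1$, $\ \ell_p^*(N)-\ell_p^*(N+1)\le CN^{-1-p/d}$.*

Let $\omega(x,t)$ be the supremum of $f(y)-\langle s,y\rangle$ over all $y,z$ within distance $t$ of $x$ and all $s$ optimal at $z$. It is the most one can lose by confusing two points near $x$.

**Lemma 3** (Scarcity of Ties). *For every $K$, every $0<t\le1$ and every $t$-separated set $X\subset S^d$,*

$$\sum_{x\in X}\omega(x,5t)\le Ct^{2-d}.$$

The Lipschitz property alone would give $Ct^{1-d}$. The constant does not depend on the number of actions.

**Theorem 4.** *Let $d+p>2$. All message functions with $M$ labels satisfy*

$$J^*-J(\pi_g)\le C\kappa B\sum_{j=1}^n\Big(M^{-\alpha}+\xi(g_j)^{1/\max\{p,1\}}\Big).$$

*In particular, if every agent minimizes its average cosine distance, then*

$$J^*-J(\pi_g)\le C\kappa B\min\big\{1,\ nM^{-\frac{d+2}{d(d+1)}}\big\}.$$

**Proof Sketch.** Divide the observations into pieces by location and by distance to their center. A heavy piece would justify a new label, so Lemma 2 charges heavy pieces to $\xi$. Lemma 3 controls the light pieces.

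**Remark 5.** If $\mathbb E\,\omega(u,h)=O(h^2)$ at $h=M^{-1/d}$, the same proof gives $G_K(g)=O(M^{-2/d})$ for exact minimizers. Cosine clustering can thus miss the optimal rate only when observations concentrate near ties. This condition plays the role of the action-gap assumption of Farahmand (2011).

## 5 Lower-Bounding the Return Gap

Let $\mu$ be a distribution on $S^d$. Let $K\subset S^d$ be finite and invariant under permutations and sign changes of the coordinates, and put $F=\mathbb E_\mu f$.

In the repeated matrix game $\mathcal G(\mu,K)$, agents $1,\dots,n-1$ observe independent points $x_j\sim\mu$ and have one action each. Agent $n$ observes nothing and chooses $a\in K^{n-1}$. The reward is $\prod_{j<n}(\langle a_j,x_j\rangle/F)$.

**Lemma 6** (Product Game). *In $\mathcal G(\mu,K)$ we have $1\le B\le\sqrt{d+1}$, and $u(x_j)=x_j$ up to a linear isometry. If $G_K(g_j)\ge G_0$ for all $j<n$, every policy using these messages has return gap at least $\frac14\min\{1,nG_0\}$.*

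**Lemma 7** (Twins and Decoys). *Let $K=\{\pm e_1,\dots,\pm e_{d+1}\}$, $M\ge2$ and $L,\beta\ge1$. There is a finitely supported $\mu$ with the following property. Let $\phi$ be any $L$-bi-Lipschitz map from $S^d$ into a Euclidean unit sphere. Every $M$-label clustering $g$ of the vectors $\phi(x)$ whose $\ell_p$ loss is within a factor $\beta$ of optimal satisfies*

$$G_K(g)\ge c(d,p,L,\beta)\,M^{-\alpha}.$$

**Proof Sketch.** Place pairs of twins on opposite sides of a tie, at distance about $M^{-\alpha}$. Add decoys that are just expensive enough to merge that they consume the spare labels. At least half of the pairs then stay merged.

**Theorem 8.** *Let $n,M\ge2$. Each of (a)–(c) holds in some finite repeated matrix game of rank at most $d+1$ with $1\le B\le\sqrt{d+1}$.*

*(a) Messages that minimize $\ell_p$ within a factor $\beta$ have gap at least $c(d,p,\beta)\min\{1,nM^{-\alpha}\}$. For $n=2$, this remains true if RGMComm's Tanh or Softmax activation is applied before clustering.*

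*(b) If $d\ge2$, then for every continuous, strictly increasing $\psi$, messages that minimize $\mathbb E\psi(|u-H_g|)$ have gap at least $c\min\{1,nM^{-1/(d-1)}\}$.*

*(c) All messages with $M$ labels have gap at least $c\min\{1,nM^{-2/d}\}$, and $\epsilon(g_j)\ge cM^{-2/d}$ for $j<n$.*

Theorems 4 and 8(a) match. Since $\alpha\to1/(d-1)$ as $p\to0$, the exponent in (b) is also sharp. It is less than $2/d$ when $d\ge3$.

These games depend on $M$. For $d\ge2$, fixing the game does not improve the exponent.

**Corollary 9.** *Let $d\ge2$ and $\delta_M\to0$. There is one two-agent game $\mathcal G(\mu,K)$, with countably many observations, in which every minimizer of $\ell_p$ has gap at least $\delta_MM^{-\alpha}$ for infinitely many $M$.*

**An illustrative example.** A sender has three equally likely observations. The receiver's two actions pay $(1,0)$, $(0.8,0.6)$ and $(0.6,0.8)$, respectively. The first two vectors are at cosine distance $0.2$, and the last two at $0.04$. With one bit, cosine clustering merges the last two and loses $1/15$. Merging the first two loses nothing.

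Now double each vector and add the indicator of its best action. This gives $(3,0)$, $(2.6,1.2)$ and $(1.2,2.6)$. The two distances become about $0.09$ and $0.24$, so cosine clustering finds the lossless message.

## 6 Activation Design: A Bound Linear in the Average Cosine Distance

The example generalizes to the following **greedy activation**. For $j=1,\dots,n$ in order:

1. For each $o_j$, find a rule $\tau$ for agent $j$ that maximizes $\langle\mathbf 1_\tau,\bar Q(o_j)\rangle$. It takes the greedy joint action given $(m_{<j},o_j,o_{>j})$. Set $b(o_j)=\Pi_j\mathbf 1_\tau$.
2. Put $s(o_j)=b(o_j)/\max_{o_j'}|b(o_j')|$, with $0/0=0$, and
$$\sigma(o_j)=\frac{2u(o_j)+s(o_j)}{|2u(o_j)+s(o_j)|}.$$
3. Cluster the vectors $\sigma(o_j)$ to obtain $g_j$. Let $\epsilon_j^\sigma$ be their average cosine distance.

**Theorem 10.** *For every rank and any clusterings in step 3,*

$$J^*-J(\pi_g)\le\frac{21}{4}\,\kappa B\sum_{j=1}^n\epsilon_j^\sigma.$$

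*If each $\epsilon_j^\sigma$ is within a factor $\beta$ of its minimum, the gap is at most $C\beta\kappa B\min\{1,nM^{-2/d}\}$.*

**Proof Sketch.** Confusing two observations costs the change in $u$ multiplied by the change in the greedy action. The activated distance controls both factors, so the cost is quadratic in that distance.

This rate is optimal by Theorem 8(c). The projection in step 1 keeps the activated vectors on a sphere of the original dimension.

## 7 Conclusion

Optimal cosine clustering has worst-case exponent $(d+2)/(d(d+1))$. As the target gap tends to zero, it needs $2(d+1)/(d+2)$ times as many bits as the best messages. A greedy activation removes this overhead.

These results concern exact action-values, fixed weights and the clustering objective itself. They do not analyze RGMComm's neural surrogate loss, and the rates are informative when the alphabet is large relative to the rank. Extending the activation to learned critics is a natural next step.

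## Appendix A: Theoretical Content

### A.1 Notation and Standard Facts

Write $r=d+1$. We use two consequences of comparing volumes of spherical caps.

**(F1)** For $0<t\le2$, a $t$-separated subset of $S^d$ has at most $Ct^{-d}$ points. Hence any $N\ge2$ points include two within distance $CN^{-1/d}$. Taking a maximal separated set as centers also gives $\ell_p^*(N)\le CN^{-p/d}$.

**(F2)** For every $N$, a fixed cap of $S^k$, $k\ge1$, contains $N$ points that are $cN^{-1/k}$-separated.

### A.2 Proof of Lemma 1

For $v\in E_j$ we have $\langle\mathbf 1_\tau,v\rangle\le\Gamma_j|v|$. Hence $|\Pi_j\mathbf 1_\tau|\le\Gamma_j$.

Let $W_j$ be the largest value of $\mathbb E_\rho Q^*(o,a)$ when $a$ is a function of $(m_{\le j},o_{>j})$. By the definitions of $\bar Q$ and $K_j$,

$$W_{j-1}=\Gamma_j\,\mathbb E\max_{s\in K_j}\langle s,\bar Q(o_j)\rangle,\qquad W_j=\Gamma_j\max_{s_1,\dots,s_M\in K_j}\mathbb E\langle s_{m_j},\bar Q(o_j)\rangle.$$

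Pointwise regrets are nonnegative and $\Gamma_j|\bar Q(o_j)|\le B$, so $W_{j-1}-W_j\le B\,G_{K_j}(g_j)$. We also have $W_0-W_n\le2\mathbb E_\rho\max_a|Q^*(o,a)|\le2B$.

The integrand in (1) is nonnegative. Therefore $J^*-J(\pi_g)\le\kappa(W_0-W_n)$, and both bounds follow. ∎

### A.3 Proof of Lemma 2

Take an optimal clustering with $N+1$ centers, allowing empty clusters. Fewer than a quarter of the clusters have mass above $4/(N+1)$. Fewer than a quarter contribute more than $4\ell_p^*(N+1)/(N+1)$ to the loss. So more than half, and at least two, have neither property.

By (F1), two of these have centers within distance $CN^{-1/d}$. Assign the first cluster to the second center. Since $(a+b)^p\le2^p(a^p+b^p)$, the loss increases by at most

$$\frac{4\cdot2^p}{N+1}\big(\ell_p^*(N+1)+CN^{-p/d}\big)\le C'N^{-1-p/d}.\qquad∎$$

### A.4 Proof of Lemma 3

The function $f$ is convex, positively homogeneous and 1-Lipschitz on $\mathbb R^r$. Put $b=33\sqrt r\,t$ and

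$$\Delta(w)=\sum_{i=1}^r\big[f(w+be_i)+f(w-be_i)-2f(w)\big]\ge0.$$

For $x\in X$, define the tube

$$T_x=\{\gamma x':1\le\gamma\le2,\ x'\in S^d,\ |x'-x|<t/2\}.$$

These tubes are disjoint, lie in $[-2,2]^r$, and have volume at least $ct^d$.

*Step 1: $\omega(x,5t)\le2\Delta(w)$ for every $w=\gamma x'\in T_x$.* Let $s_w$ be optimal at $w$, and put $\tilde f=f-\langle s_w,\cdot\rangle$. Then $\tilde f\ge0$, $\tilde f(w)=0$ and $\Delta(w)=\sum_{i,\pm}\tilde f(w\pm be_i)$. By convexity, $\tilde f\le\Delta(w)$ on the convex hull of the points $w\pm be_i$. This hull contains the ball of radius $33t$ about $w$.

Let $y,z$ be within $5t$ of $x$, and let $s$ be optimal at $z$. The points $Y=\gamma y$ and $Z=\gamma z$ are within $11t$ of $w$, so $2Z-Y$ is within $33t$ of $w$. Also $f(2Z-Y)\ge\langle s,2Z-Y\rangle=2f(Z)-\langle s,Y\rangle$. Hence

$$f(y)-\langle s,y\rangle\le f(Y)-\langle s,Y\rangle\le f(Y)+f(2Z-Y)-2f(Z).$$

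The last expression is unchanged when $f$ is replaced by $\tilde f$. It is therefore at most $2\Delta(w)$.

*Step 2: Integrating.* For a 1-Lipschitz function $\varphi$ on $\mathbb R$, let $D(v)=\varphi(v+b)-\varphi(v)$, so that $|D|\le b$. Then

$$\int_{-2}^2[D(v)-D(v-b)]\,dv=\int_{2-b}^2D-\int_{-2-b}^{-2}D\le2b^2.$$

Applying this along each coordinate gives $\int_{[-2,2]^r}\Delta\le2r4^{r-1}b^2\le Ct^2$. Integrating Step 1 over the tubes yields $ct^d\sum_x\omega(x,5t)\le2Ct^2$. ∎

### A.5 Proof of Theorem 4 and Remark 5

Fix an agent, its message function $g$, and any $K$. Let the centers $H_m$ attain $\ell_p(g)$, and choose $s_m$ optimal at $H_m$. Write

$$\delta=|u-H_g|\le2,\qquad \mathrm{reg}=f(u)-\langle s_g,u\rangle\le2\delta.$$

Fix $h>0$.

*Step 1: Dividing into pieces.* For each $t\in\{h/2,h,2h,\dots\}$ with $t<1$, let $X_t$ be a maximal $t$-separated subset of the unit sphere of $E_j$. Assign each observation with $2t<\delta\le4t$ to a point $x\in X_t$ with $|u-x|\le t$. This partitions $\{\delta>h\}$ into pieces $(t,x)$. Denote their masses by $w_{t,x}$.

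Giving a piece a new label with center $x$ lowers the loss by at least $(2^p-1)t^pw_{t,x}$. Let $\lambda=CM^{-1-p/d}$, with $C$ from Lemma 2. Call the piece *heavy* if $(2^p-1)t^pw_{t,x}>2\lambda$, and *light* otherwise.

*Step 2: Heavy pieces.* Suppose there are $k$ heavy pieces, and let $\Sigma=(2^p-1)\sum_{\rm heavy}t^pw_{t,x}$. Give all of them new labels. By Lemma 2,

$$\Sigma\le\ell_p(g)-\ell_p^*(M+k)\le\xi(g)+k\lambda\le\xi(g)+\Sigma/2.$$

Thus $\Sigma\le2\xi(g)$. Since $\mathrm{reg}\le8t$ on a piece, the heavy pieces contribute at most

$$8\sum_{\rm heavy}t\,w_{t,x}\le C\,\xi(g)^{1/\max\{p,1\}}.$$

Here we use Hölder's inequality if $p\ge1$, and $t\le t^p$ if $p<1$.

*Step 3: Light pieces.* A light piece has mass at most $C\lambda t^{-p}$. On it, both $u$ and $H_g$ are within $5t$ of $x$, so $\mathrm{reg}\le\omega(x,5t)$. By Lemma 3, the light pieces at scale $t$ contribute at most $C\lambda t^{2-d-p}$. Since $d+p>2$, the sum over scales is at most $C\lambda h^{2-d-p}$.

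*Step 4: Choosing $h$.* We have shown that

$$G_K(g)\le\mathbb E[\mathrm{reg};\,\delta\le h]+C\lambda h^{2-d-p}+C\xi(g)^{1/\max\{p,1\}}.\tag{2}$$

The first term is at most $2h$. For $h=M^{-\alpha}$ we have $h^{d+p-1}=M^{-1-p/d}$, so the second term is at most $Ch$. The bound holds for every $K$, and Lemma 1 gives Theorem 4.

The first term of (2) is also at most $\mathbb E\,\omega(u,h)$. For $h=M^{-1/d}$ the second term is $CM^{-2/d}$, which proves Remark 5. ∎

### A.6 Proof of Lemma 6

The symmetries of $K$ give $\sum_{a\in K}aa^\top=(|K|/r)I$ and $K=-K$. Therefore $f(x)=\max_a|\langle a,x\rangle|$ lies between $|x|/\sqrt r$ and $|x|$. In particular, $r^{-1/2}\le F\le1$ and $J^*=1$.

For $j<n$, each entry of $\bar Q(x)$ is $\langle a_j,x\rangle$ times a factor that does not involve $a_j$ or $x$. So $x\mapsto\bar Q(x)$ extends to a positive multiple of a linear isometry. Moreover,

$$\sum_{o_{-j}}\max_a|\bar Q(x)(o_{-j},a)|=f(x)/F\le\sqrt r\,|x|.$$

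Hence $\Gamma_j|\bar Q(x_j)|\le\sqrt r$. Agent $n$ has a single vector, with $\Gamma_n|\bar Q|=\mathbb E\max_a|R|=1$. Thus $1\le B\le\sqrt r$.

Let $\hat x_j=\mathbb E[x_j\mid m_j]$. By independence, the best conditional reward given the messages is $\prod_{j<n}(f(\hat x_j)/F)$. By definition, $\mathbb Ef(\hat x_j)=F-G_K(g_j)$. The gap is therefore at least

$$1-\prod_{j<n}\big(1-G_K(g_j)/F\big)\ge1-e^{-(n-1)G_0}\ge\tfrac14\min\{1,nG_0\}.\qquad∎$$

### A.7 Proof of Lemma 7

Here $f=\|\cdot\|_\infty$. Put $h=M^{-\alpha}$ and $N=\lfloor h^{1-d}\rfloor$. Since $\alpha(d-1)<1$, we have $1\le N<M$.

*Step 1: The distribution.* Consider the tie set

$$T=\{y\in S^d:y_1=y_2=\|y\|_\infty\}.$$

It is a single point if $d=1$, and contains a cap of a $(d-1)$-sphere otherwise. By (F2), for some $c_0=c_0(d)\le r^{-1/2}$ we can choose:

- $N$ points of $T$ that are $c_0h$-separated;
- $M-N$ *decoys* in $\{x\in S^d:x_1\le0\}$ that are $c_0M^{-1/d}$-separated.

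Set $\theta=c_0/(8L^2(2\beta)^{1/p})$ and $\eta=\theta h$. Replace each chosen $y\in T$ by the unit vectors

$$y^\pm=\sqrt{1-\eta^2}\,y\pm\eta\,(e_1-e_2)/\sqrt2,$$

which we call *twins*. Each twin has mass $1/(4N)$, and each decoy has mass $1/(2(M-N))$.

Give each twin the radius $c_0h/4$, and each decoy the radius $c_0M^{-1/d}/4$. We have $|y^\pm-y|\le2\eta\le c_0h/4$ and $y_1\ge c_0$. So two support points are at least the sum of their radii apart, unless they form a twin pair.

*Step 2: Counting labels.* Fix a clustering and its optimal centers. Call $x$ *served* if $|\phi(x)-H_{g(x)}|$ is less than its radius divided by $L$. By the bi-Lipschitz property, two served points can share a label only if they form a twin pair.

Let $U$ be the number of unserved points. Let $N'$ be the number of pairs whose twins are both served and share a label. There are $M+N$ points and $M$ labels, so $M+N-U\le M+N'$. That is,

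$$N'\ge N-U.\tag{3}$$

*Step 3: Bounding $U$.* Put one center at the image of each decoy and each $y^+$. This uses $M$ centers and has loss at most $\ell_0=\frac14(2L\eta)^p$.

Every unserved point contributes at least $\Lambda=\frac1{4N}\big(\frac{c_0h}{4L}\big)^p$ to the loss. For decoys, this follows from $M^{-1-p/d}=h^{d+p-1}\ge h^p/(2N)$. A clustering with loss at most $\beta\ell_0$ therefore has

$$U\le\beta\ell_0/\Lambda=\beta N(8L^2\theta/c_0)^p=N/2.$$

*Step 4: The regret.* If two twins receive the same action, their regrets sum to at least

$$f(y^+)+f(y^-)-f(y^++y^-)=\sqrt2\,\eta.\tag{4}$$

By (3), at least $N/2$ pairs share a label. Hence $G_K(g)\ge\sqrt2\,\eta/8\ge\theta M^{-\alpha}/6$. ∎

### A.8 Proof of Theorem 8

**(a)** Apply Lemmas 6 and 7 with $\phi$ the identity.

For $n=2$ we have $\bar Q(x)=(x,-x)/F$. Before applying its activation, RGMComm subtracts the vector's midrange and divides by its largest entry. This gives $(z,-z)$ with $z=x/\|x\|_\infty$.

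Radial projection between the sphere and the boundary of a centered cube is bi-Lipschitz. Coordinatewise Tanh is a bi-Lipschitz map between the boundaries of two such cubes. For Softmax, the normalized output is Lipschitz in $z$ and has entries bounded away from zero. Its inverse is Lipschitz because $z_i$ is half the logarithm of a ratio of two entries. In both cases the map from $x$ to the normalized activated vector is $L(d)$-bi-Lipschitz, so Lemma 7 applies.

**(b)** We may assume $\psi(0)=0$. Use the construction of A.7 with $\phi$ the identity, no decoys, $N=M$, $h=M^{-1/(d-1)}$ and $\eta=c_0h/16$. Each twin has mass $1/(2M)$. Let

$$\chi=\min_H\big[\psi(|y^+-H|)+\psi(|y^--H|)\big].$$

Any two twin pairs are related by an isometry of the span of the support, so $\chi$ is the same for all pairs. Also $0\le\chi\le\psi(2\eta)<\psi(c_0h/4)$.

One label per pair gives loss $\chi/2$. By (3), every clustering has loss at least

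$$\frac{N'\chi+U\psi(c_0h/4)}{2M}\ge\frac\chi2+\frac{U}{2M}\big(\psi(c_0h/4)-\chi\big).$$

A minimizer thus has $U=0$ and $N'=M$. By (4), $G_K(g)\ge\eta/\sqrt2$. Apply Lemma 6.

**(c)** Let $\mu$ be uniform on $2M$ points that are $t$-separated, with $t=cM^{-1/d}$. Let $K$ be their orbit under permutations and sign changes. On the support, $f(x)-\langle s,x\rangle=\frac12|x-s|^2$ for all $s\in K$.

Any unit vector is at distance less than $t/2$ from at most one support point. So at least half of the points are at distance at least $t/2$ from the unit vector assigned to their label. Both $G_K(g)$ and $\epsilon(g)$ are therefore at least $t^2/16$. Apply Lemma 6. ∎

### A.9 Proof of Corollary 9

Let $\mu_M$, $N(M)$, $\ell_0(M)$ and $\theta$ come from A.7 with $L=1$ and $\beta=2$. Since $d\ge2$, we have $N(M)\to\infty$.

Start with $w_1=1$. Given $w_k$, let $a_k$ be the total number of atoms of $\mu_{M_1},\dots,\mu_{M_{k-1}}$. Choose $M_k>k$ with $N(M_k)\ge4a_k$ and $\delta_M\le\theta w_k/24$ for all $M\ge M_k$. Then set

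$$w_{k+1}=w_k\min\{1/2,\ 2^{-p-1}\ell_0(M_k)\}.$$

Let $\mu=Z^{-1}\sum_kw_k\mu_{M_k}$, where $Z=\sum_kw_k\le2$.

With $M=M_k+a_k$ labels, we can put centers at all earlier atoms and at the centers from Step 3 for $\mu_{M_k}$. The later components cost at most $2^p\cdot2w_{k+1}/Z$. So the optimal loss is at most $2w_k\ell_0(M_k)/Z$.

Any minimizer, with its own centers, thus has loss at most $2\ell_0(M_k)$ under $\mu_{M_k}$. Step 3 gives $U\le N/2$ for that component. With $a_k$ extra labels, (3) becomes $N'\ge N-U-a_k\ge N/4$. By (4),

$$G_K(g)\ge\theta w_kM_k^{-\alpha}/24\ge\delta_MM^{-\alpha}.$$

By the calculation in A.6, the gap is at least $G_K(g)/F\ge G_K(g)$. ∎

### A.10 Proof of Theorem 10

Fix an agent and put $z=2u+s$. Since $|s|\le1$, we have $1\le|z|\le3$, and the angle between $z$ and $u$ is at most $30^\circ$. Thus $\langle\sigma,u\rangle\ge\sqrt3/2$.

*Step 1: Two observations.* Use primes for a second observation, and assume by symmetry that $|z'|\ge|z|$. Greediness gives $\langle s',u\rangle\le\langle s,u\rangle$, so $\langle z',u\rangle\le\langle z,u\rangle$. Hence

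$$(|z'|-|z|)\langle\sigma,u\rangle\le|z'|\langle\sigma-\sigma',u\rangle\le3|\sigma-\sigma'|,$$

and $(|z'|-|z|)^2\le12|\sigma-\sigma'|^2$. Using $4\langle v,w\rangle\le|v+w|^2$, we get

$$8\langle s-s',u-u'\rangle\le|z-z'|^2=(|z|-|z'|)^2+|z||z'||\sigma-\sigma'|^2\le21|\sigma-\sigma'|^2.$$

*Step 2: Averaging within clusters.* Draw a label, and then two independent observations conditioned on it. Use the greedy rule of the second observation for the whole cluster. The best rule for the cluster does at least as well as this random one. Since $\max|b|\le\Gamma_j$, exchangeability gives

$$G_{K_j}(g_j)\le\mathbb E\langle s-s',u\rangle=\tfrac12\mathbb E\langle s-s',u-u'\rangle\le\tfrac{21}{16}\mathbb E|\sigma-\sigma'|^2.$$

For the optimal cosine centers $H_m$ of the activated vectors,

$$\mathbb E|\sigma-\sigma'|^2=2\,\mathbb E\big|\sigma-\mathbb E[\sigma\mid m_j]\big|^2\le2\,\mathbb E|\sigma-H_{m_j}|^2=4\epsilon_j^\sigma.$$

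Lemma 1 gives the first claim. The vectors $\sigma(o_j)$ lie on the unit sphere of $E_j$, so by (F1) the minimum of $\epsilon_j^\sigma$ is at most $CM^{-2/d}$. Together with the bound $2\kappa B$ in Lemma 1, this gives the second claim. ∎
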